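# When is REML-tuned Gaussian kernel machine regression universally consistent?

Claude

*Autonomous unpublished manuscript*

## Abstract

Pathway effects are commonly estimated by a Gaussian kernel machine whose amplitude, scale and error variance are chosen by restricted maximum likelihood (REML). Without clinical covariates, this is Gaussian process regression tuned by marginal likelihood. We determine when the fit is consistent, in the sense of convergence in probability at a new observation. The number $p$ of genes is fixed, the mean is partially linear, and second moments are finite. The amplitude may be as large as $e^n$. The fitted error variance is kept above an arbitrary positive constant, which may be replaced by $e^{-n}$ for normal errors with integrable log variance. We prove that REML over scales $\rho\ge\rho_n$, where $\rho_n\le1$, is consistent for every such distribution if and only if $n\rho_n^{p/2}\to\infty$. If the errors have constant variance, the scale needs no restriction, whatever the design distribution and the pathway effect. For an unrestricted scale and a bounded design density, we give an index, defined through a Poisson process, such that the fit is consistent when the index is below one and inconsistent when it is above one. Under the null hypothesis, the same threshold decides whether the restricted likelihood ratio statistic is of order $n$.

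**Keywords:** Gaussian process; Heteroscedasticity; Kernel machine; Marginal likelihood; Pathway analysis; Restricted maximum likelihood; Universal consistency

## 1. Introduction

The joint effect of the genes in a pathway on a clinical outcome rarely has a known form. Liu et al. (2007) therefore left it unspecified, estimated it by a kernel machine, and selected all tuning parameters by REML in a working mixed model. Kim et al. (2013) asked for the large sample properties of this procedure. They studied it under regularity conditions, treating the working model as true. The same procedure is the standard way to fit a Gaussian process regression (Rasmussen and Williams, 2006).

The working model is a device for tuning. The pathway effect is a fixed unknown function, and the errors need not be normal or have equal variances. The basic question is then that of Stone (1977): does the fit converge to the regression function for every distribution of the data?

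Existing results leave this question open.

- Universal consistency is known for local averaging with a deterministic bandwidth $h\to0$, $nh^p\to\infty$ (Devroye and Wagner, 1980). It is also known for kernel machines with deterministic or hold-out tuning (Christmann and Steinwart, 2007; Steinwart and Christmann, 2008).
- Rates for hierarchical and empirical Bayes tuning assume a correct error model and a smooth function (van der Vaart and van Zanten, 2009; Rousseau and Szabó, 2017).
- Qaqish et al. (2026) obtained the sharp asymptotics of all three maximum likelihood estimators, for a true Gaussian process model and a compact parameter set.
- Pramanick and Karvonen (2026) bounded the estimated scale for a fixed univariate function observed without noise.
- Gilbert et al. (2024) proved consistency of the covariate effect for fixed tuning parameters, a continuous nonparametric part and a design density on a compact set.

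The goal of this study is to answer the question for the Gaussian kernel, with all three parameters estimated from the data used for the fit. We work in fixed dimension, with the bounds on the amplitude and the error variance given in Section 2. We show that universal consistency holds exactly when the smallest permitted bandwidth satisfies the classical condition $nh^p\to\infty$. We then characterize, apart from a boundary case, the distributions with a bounded design density for which this restriction can be dropped.

The only obstruction is that the working covariance can imitate unequal error variances. Grünwald and van Ommen (2017) identified this mechanism in Bayesian selection among linear models. The main new tools here are two inequalities for Gaussian kernel matrices that need no regularity of the design points. We also use the double sample argument of Vapnik and Chervonenkis (1971), and a weighted form of the limit theory for Euclidean random matrices (Bordenave, 2008).

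Section 2 defines the model and the estimator. Section 3 states the consistency results, Section 4 treats the likelihood ratio test, and Section 5 gives examples. Section 6 discusses the limits of the results. All proofs are in Appendix A.

## 2. Semiparametric regression

Let $(x_i,z_i,y_i)$, $i=1,\dots,n$, be independent copies of $(x,z,y)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$. Here $x$ holds the clinical covariates and $z$ the expression levels. The dimensions $q\ge0$ and $p\ge1$ are fixed.

**C1.** We have $y=m(x,z)+\epsilon$, where $m(x,z)=x^T\beta+r(z)$ and $E(\epsilon\mid x,z)=0$. Moreover, $E\{\|x\|^2+r(z)^2+\epsilon^2\}<\infty$ and $E(xx^T)$ is positive definite.

When $q=0$, C1 says only that $Ey^2<\infty$. Put $v=E(\epsilon^2\mid x,z)$ and $\bar v=Ev$. In vector form the model is $Y=X\beta+\mathbf r+\boldsymbol\epsilon$.

Let $K_\rho(z,z')=\exp(-\|z-z'\|^2/\rho)$, and let $\mathbf K=\mathbf K_\rho$ be its matrix at the design points. For $\theta=(\tau,\rho,\sigma^2)$ put
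$$\Sigma=\sigma^2I+\tau\mathbf K,\qquad P=\Sigma^{-1}-\Sigma^{-1}X(X^T\Sigma^{-1}X)^{-1}X^T\Sigma^{-1}.$$
Let the columns of $A$ be an orthonormal basis of the orthogonal complement of the columns of $X$, and put $\tilde\Sigma=A^T\Sigma A$. Then $P=A\tilde\Sigma^{-1}A^T$. Up to a term free of $\theta$, the restricted log likelihood is $-nL_n(\theta)/2$, where (Harville, 1974)
$$L_n(\theta)=n^{-1}\{Y^TPY+\log|\tilde\Sigma|\}.\tag{1}$$
The parameter space is
$$\Omega_n=\{\theta:\ 0\le\tau\le e^n,\ \ \rho>0,\ \ \rho\ge\rho_n,\ \ \sigma^2\ge\sigma_n^2\}.$$
The sequence $\rho_n\in[0,1]$ is deterministic, and $\rho_n=0$ leaves the scale unrestricted.

**C2.** One of the following holds.

- (a) $\sigma_n^2=\sigma_0^2$ is an arbitrary positive constant.
- (b) $\sigma_n^2=e^{-n}$, the error is normal given $(x,z)$, and $E|\log v|<\infty$. In this case put $\sigma_0^2=0$.

Case (a) imposes nothing on the data. In particular, $\sigma_0^2$ may exceed $\bar v$.

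A REML estimator is any measurable $\hat\theta\in\Omega_n$ with $L_n(\hat\theta)\le\inf_{\Omega_n}L_n+o_p(1)$. Hats denote evaluation at $\hat\theta$. The fit is $\hat m(x,z)=x^T\hat\beta+\hat r(z)$, where
$$\hat\beta=(X^T\hat\Sigma^{-1}X)^{-1}X^T\hat\Sigma^{-1}Y,\qquad \hat r(z)=\hat\tau\sum_i\alpha_iK_{\hat\rho}(z,z_i),\qquad \alpha=\hat PY.$$
For a new observation $(x,z)$, define
$$d_n=E\big[\min\{|\hat m(x,z)-m(x,z)|,1\}\ \big|\ \text{data}\big].$$
We call the fit *consistent* if $d_n\to0$ in probability. For a bounded outcome, this implies convergence in $L^2$ of the fit truncated at the same bound.

## 3. Asymptotic properties

We first give the condition for universal consistency.

**Theorem 1.** *Fix $p$, $q$, the sequence $\rho_n$, and one of the two cases of C2. The fit is consistent for every distribution satisfying C1 and C2 if and only if*
$$n\rho_n^{p/2}\to\infty.$$

The function $r$ need not be continuous, and the distribution of $z$ may be discrete, singular or heavy tailed. Under C2(a) the errors may be discrete, heteroscedastic or absent. Sufficiency is proved in Appendix A.6 and necessity in Appendix A.9.

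For constant error variance, as assumed by Kim et al. (2013), the scale can be left free.

**Theorem 2.** *Under C1 and C2, if $v$ is almost surely constant, then the fit is consistent for every choice of $\rho_n$, including $\rho_n=0$.*

**Corollary 1.** *Suppose that C1 holds, the fit is consistent, and $E\{\operatorname{Var}(x\mid z)\}$ is positive definite. Then $\hat\beta\to\beta$ and $\hat r(z)-r(z)\to0$ in probability.*

Both results are proved in Appendix A.6. The theorems rest on two deterministic lemmas. Inequalities between symmetric matrices are in the positive semidefinite order, and $N(W,t)$ denotes the number of singular values of $W$ that exceed $t$.

**Lemma 1.** *For all large $n$ and any list of at most $2n$ points in $\mathbb R^p$, there is a set of at most $C_pn^7$ pairs $(\gamma',\rho')$ with the following property. For every $0\le\gamma\le e^{2n}$ and $\rho>0$, one of the pairs satisfies*
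$$e^{-1/n}(I+\gamma'\mathbf K_{\rho'})\le I+\gamma\mathbf K_\rho\le e^{1/n}(I+\gamma'\mathbf K_{\rho'}).$$

**Lemma 2.** *For every $H,T>1$ there is a constant $C=C(p,H,T)$ such that, for any finite list of points in $[-H,H]^p$ and all $\rho,t>0$,*
$$N(\mathbf K_\rho,t)\le C(1+\rho^{-p/2})+3p\,N(\mathbf K_\rho,Tt).$$

The proofs are in Appendices A.2 and A.3. Lemma 1 reduces the search over $\Omega_n$ to polynomially many matrices. Lemma 2 shows that, when $n\rho^{p/2}\to\infty$, a fit with order $n$ degrees of freedom has order $n$ very large eigenvalues. The determinant in (1) then excludes it.

It remains to describe what happens when $c=n\rho^{p/2}$ stays bounded. Take a Poisson process of intensity $\mu\ge0$ on $\mathbb R^p$ and add the origin to it. Let $\nu_\mu$ and $\nu^*_\mu$ be the probability measures on $[0,\infty)$ whose moments of order $k\ge1$ are
$$\int t^k\,d\nu_\mu=E\sum K_1(0,u_1)K_1(u_1,u_2)\cdots K_1(u_{k-1},0),$$
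$$\int t^k\,d\nu^*_\mu=E\sum K_1(0,u_1)K_1(u_1,u_2)\cdots K_1(u_{k-1},u_k).$$
Each $u_j$ runs over all the points, with repetitions allowed. Existence and uniqueness are shown in Appendix A.7. The measure $\nu_\mu$ has mean $1$ and variance $\mu(\pi/2)^{p/2}$.

Put
$$s=\max(\bar v,\sigma_0^2),\qquad F_0=\bar v/s+\log s,\qquad\psi(t)=\bar v/t+\log t-F_0.$$
For positive $t\ge\sigma_0^2$, the function $\psi$ is nonnegative and vanishes only at $s$.

Suppose that $z$ has a bounded density $f$. For $\vartheta=(\tau,c,\sigma^2)\in(0,\infty)^3$ with $\sigma^2\ge\sigma_0^2$, let
$$a(z)=\int\frac{d\nu_{cf(z)}(t)}{\sigma^2+\tau t},\qquad a^*(z)=\int\frac{d\nu^*_{cf(z)}(t)}{\sigma^2+\tau t}.$$
With $w_b=r(z)-x^Tb$, define a cost and a gain by
$$\mathcal C(\vartheta)=E\int\psi(\sigma^2+\tau t)\,d\nu_{cf(z)}(t)+\min_bE\big[\operatorname{Var}(w_b\mid z)\,a(z)+\{E(w_b\mid z)\}^2a^*(z)\big],$$
$$\mathcal G(\vartheta)=E\{(\bar v-v)\,a(z)\}.$$
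The cost is positive because $\nu_\mu$ is not a point mass when $\mu>0$. The gain is positive when the working precision $a(z)$ is negatively correlated with the error variance. Our index is
$$\mathcal R=\sup_\vartheta\ \mathcal G(\vartheta)/\mathcal C(\vartheta).\tag{2}$$

**Theorem 3.** *Suppose that C1 and C2 hold, $z$ has a bounded density, and $\rho_n=0$.*

*(3.1) If $\mathcal R<1$, the fit is consistent.*

*(3.2) If $\mathcal R>1$, there is a constant $M$ such that, with probability tending to one,*
$$d_n\ge1/M,\qquad 1/M\le\hat\tau\le M,\qquad 1/M\le n\hat\rho^{p/2}\le M.$$

Above the threshold, then, REML selects a bandwidth of the order of the distance between neighboring subjects. The proof is in Appendix A.8.

## 4. Test for the nonparametric function

The restricted likelihood ratio statistic for $H_0:r=0$ is
$$D_n=n\Big\{\inf_{\theta\in\Omega_n,\ \tau=0}L_n(\theta)-\inf_{\theta\in\Omega_n}L_n(\theta)\Big\}.$$
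Let $\Delta=\max[0,\sup_\vartheta\{\mathcal G(\vartheta)-\mathcal C(\vartheta)\}]$. Thus $\Delta>0$ exactly when $\mathcal R>1$.

**Theorem 4.** *Under the assumptions of Theorem 3, $\Delta$ is finite and $\inf_{\Omega_n}L_n\to F_0-\Delta$ in probability. If also $r=0$, then $D_n/n\to\Delta$ in probability.*

The proof is in Appendix A.8. When $r=0$ and $\mathcal R>1$, every critical value of order $o(n)$ gives a type I error tending to one. This includes the quantiles of the chi-square mixtures that Kim et al. (2013) proposed for constant variance. When $\mathcal R\le1$, the theorem gives $D_n=o_p(n)$, but it does not justify any particular critical value.

## 5. Examples

In several cases the side of the threshold can be found without computing the measures $\nu_\mu$.

**Corollary 2.** *Suppose that the assumptions of Theorem 3 hold.*

*(i) If $E\{v\mid f(z)\}=\bar v$, then $\mathcal R=0$.*

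*(ii) If $r=0$ and $\bar v>\sigma_0^2$, then*
$$\mathcal R\ge2\Big[1-\frac{E\{vf(z)\}}{\bar v\,Ef(z)}\Big].$$

*(iii) Let $z\sim N(0,I_p)$, with first coordinate $z^{(1)}$, and let $u,u'$ be standard normal, with $z,u,u'$ independent. Put*
$$x=3\cos z^{(1)}+2u,\qquad r(z)=\delta\cos z^{(1)},\qquad\epsilon=e^{z^{(1)}}u'.$$
*Under C2(a) with $\sigma_0^2<e^2$, the estimator $\hat\beta$ is inconsistent for all sufficiently small $\delta\ne0$.*

By (i), a uniform design on any set of finite positive volume gives consistency for every variance function. Consistency also holds when $f$ is symmetric about the origin and $E(v\mid z)-\bar v$ is odd. Part (iii) shows that the restriction on the scale also matters for the parametric part of the model. Its covariate has the form used in the simulations of Kim et al. (2013). The proof is in Appendix A.9.

## 6. Discussion

Under C1 and C2, a single restriction such as $\rho\ge(\log n/n)^{2/p}$ makes the REML-tuned Gaussian kernel machine consistent for every distribution. No sample splitting, variance model or smoothness assumption is needed. For a bounded design density, the index (2) determines whether the restriction can be omitted.

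Several questions remain. Theorem 3 does not decide the case $\mathcal R=1$. We prove convergence in probability at a new observation, but not convergence in $L^2$ of the untruncated fit, and we give no rates. The dimension is fixed, so pathways with $p\gg n$ are not covered. Finally, Lemma 2 uses the Gaussian decay of the spectral density, so kernels of finite smoothness need a separate analysis.

## Appendix A. Technical complements

### A.1. Notation

We write "whp" for "with probability tending to one". The matrix $X$ has full column rank whp. Constants $C$ do not depend on $n$ and may change from line to line. Let $\Lambda=\operatorname{diag}(v_1,\dots,v_n)$. Let $\lambda_1,\dots,\lambda_{n-q}$ be the eigenvalues of $\tilde\Sigma$, which interlace those of $\Sigma$. The finite sample cost and gain are
$$\mathcal C_n(\theta)=n^{-1}\Big\{\mathbf r^TP\mathbf r+\sum_j\psi(\lambda_j)\Big\}\ge0,\qquad\mathcal G_n(\theta)=n^{-1}\operatorname{tr}\{P(\bar vI-\Lambda)\}.$$

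Call a sequence of $n\times n$ matrices $B$ *negligible* if $\|B\|$ is bounded and $N(B,\delta)=o_p(n)$ for every $\delta>0$. Since $Ev<\infty$, the largest $o_p(n)$ values among the $v_i$ have sum $o_p(n)$. Splitting $B$ at the singular value $\delta$ therefore gives, for negligible $B$,
$$\operatorname{tr}B=o_p(n),\qquad\operatorname{tr}(B\Lambda)=o_p(n).\tag{A.1}$$
Also $\operatorname{tr}(\bar vI-\Lambda)=o_p(n)$. Hence
$$\mathcal G_n=o_p(1)\ \text{ if }P-t_nI\text{ is negligible for some bounded scalars }t_n.\tag{A.2}$$

### A.2. Proof of Lemma 1

Let $k\le2n$ be the number of points. Put $t=-\log\rho$ and $W_t=\mathbf K_\rho+e^{-3n}I$. The representation
$$K_\rho(z,z')=\Big(\frac{\rho}{4\pi}\Big)^{p/2}\int e^{\mathrm i\xi^T(z-z')}e^{-\rho\|\xi\|^2/4}\,d\xi\tag{A.3}$$
shows that $e^{pt/2}\mathbf K_\rho$ increases with $t$. Thus $\dot W_t\ge-(p/2)W_t$, and all eigenvalues of $E_t=W_t^{-1/2}\dot W_tW_t^{-1/2}$ are at least $-p/2$. It follows that
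$$\|E_t\|\le\operatorname{tr}E_t+pk=\frac{d}{dt}\log|W_t|+pk.$$
Since $-3nk\le\log|W_t|\le k\log2$, the integral of $\|E_t\|$ over any interval of length $8n$ is at most $Cn^2$.

Apply this bound to the intervals $|t+\log\|z_i-z_j\|^2|\le4n$, one for each pair with $z_i\ne z_j$. Outside its own interval, the monotone entry $\exp(-e^t\|z_i-z_j\|^2)$ has total variation at most $2e^{-4n}$. So the rest of the line contributes at most $2k^2e^{3n}e^{-4n}$. Altogether, $\int_{\mathbb R}\|E_t\|\,dt\le Cn^4$.

Cut the line into $Cn^5$ intervals, on each of which the integral is at most $1/(4n)$, and choose one $\rho'$ from each. For every vector $b\ne0$ we have $|d\log(b^TW_tb)/dt|\le\|E_t\|$. Hence $W_t$ varies by a factor of at most $e^{1/(4n)}$ on each interval. Moreover,
$$I+\gamma\mathbf K_\rho\le I+\gamma W_t\le(1+e^{-n})(I+\gamma\mathbf K_\rho).$$
For $\gamma'$, use a geometric grid of ratio $e^{1/(4n)}$ in $[e^{-n},e^{2n}]$, which has $O(n^2)$ points. If $\gamma<e^{-n}$, use $\gamma'=0$ and $\|\mathbf K_\rho\|\le2n$. ∎

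Multiplying these matrices by $e^{j/n}$, for integers $|j|\le n^2$, gives $O(n^9)$ matrices. They approximate every $\Sigma$ with $\theta\in\Omega_n$ and $\sigma^2\le e^n$ within factors $e^{\pm2/n}$. We call this set the *scaled net*. Such bounds pass to principal submatrices, to compressions by $A$, and to inverses.

### A.3. Proof of Lemma 2

For $b\in\mathbb C^k$ put $F_b(\xi)=\sum_ib_i\exp(\mathrm i\xi^Tz_i/\sqrt\rho)$. By (A.3), $b^*\mathbf Kb=\int|F_b|^2g$, where $g(\xi)=(4\pi)^{-p/2}e^{-\|\xi\|^2/4}$. Choose $L\ge1$ with $e^{-L^2/4}\le1/(3pT)$.

Let $e_j$ be the $j$th unit vector. On $\{\pm\xi_j>L\}$ we have $g(\xi)\le e^{-L^2/4}g(\xi\mp Le_j)$. Therefore
$$\int_{\pm\xi_j>L}|F_b|^2g\le\frac{(U_j^{\pm}b)^*\mathbf K(U_j^{\pm}b)}{3pT},\qquad U_j^\pm=\operatorname{diag}_i\big(e^{\pm\mathrm iLz_{ij}/\sqrt\rho}\big).$$

Divide $[-L,L]^p$ into equal cubes of side $h$, with $h\le1/L$ and $e^{p/2}h^2H^2/\rho\le1/(3pT)$. This can be done with at most $C(1+\rho^{-p/2})$ cubes. On each cube, $\max g/\min g\le e^{p/2}$.

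Suppose that $F_b$ has Lebesgue integral zero on every cube $Q$. The Poincaré inequality $\int_Q|F_b|^2\le h^2\int_Q\|\nabla F_b\|^2$ then gives
$$\int_{[-L,L]^p}|F_b|^2g\le e^{p/2}h^2\sum_j\int|\partial_jF_b|^2g\le\sum_j\frac{(M_jb)^*\mathbf K(M_jb)}{3pT},\qquad M_j=\operatorname{diag}_i(z_{ij}/H).$$

Require also that the $3p$ vectors $U_j^\pm b$ and $M_jb$ be orthogonal to all eigenvectors of $\mathbf K$ with eigenvalue above $Tt$. These $3p$ vectors have norm at most $\|b\|$, so adding the bounds gives $b^*\mathbf Kb\le t\|b\|^2$. We have imposed at most $C(1+\rho^{-p/2})+3pN(\mathbf K,Tt)$ linear constraints on $b$. The min–max principle completes the proof. ∎

### A.4. Uniform approximation of the restricted likelihood

Let $C[0,\infty]$ denote the continuous functions on $[0,\infty)$ with a finite limit at infinity.

**Lemma 3.** *Let $B_\theta=\sigma^2P$, or let $B_\theta=A\phi(\tilde\Sigma)A^T$ for a fixed $\phi\in C[0,\infty]$. Then*
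$$\sup_{\theta\in\Omega_n}\big\{|\boldsymbol\epsilon^TB_\theta\boldsymbol\epsilon-\operatorname{tr}(B_\theta\Lambda)|+|\boldsymbol\epsilon^TB_\theta\mathbf r|\big\}=o_p(n).$$

*Proof.* First consider the matrices $B=A\{A^T(I+\gamma\mathbf K)A\}^{-1}A^T$ with $\gamma\le e^{2n}$, which include $\sigma^2P$. They satisfy $0\le B\le I$. By Lemma 1, each is within $O(1/n)$ in operator norm of one of $O(n^7)$ such matrices, determined by the design.

Truncate $\epsilon_i$ at level $M$ and center it given $(x_i,z_i)$. The result $\epsilon_i'$ tends to $\epsilon_i$ in $L^2$ as $M\to\infty$, and its conditional variance tends to $v_i$ in $L^1$. Since $\|B\|\le1$, it suffices to treat $\boldsymbol\epsilon'$ for fixed $M$.

Condition on the design, with $\|\mathbf r\|^2\le Cn$. The $\epsilon_i'$ are independent, centered and bounded. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and Hoeffding's inequality, each of $\boldsymbol\epsilon'^TB\boldsymbol\epsilon'$ and $\boldsymbol\epsilon'^TB\mathbf r$ deviates from its mean by $\delta n$ with probability at most $2e^{-n/C}$. This constant does not depend on $B$. A union bound proves the claim for these matrices.

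This covers $\phi=1$ and $\phi(t)=1/(t+\eta)$ for each $\eta>0$. By partial fractions, the closed linear span of these functions is an algebra. It equals $C[0,\infty]$ by the Stone–Weierstrass theorem, and uniform approximation finishes the proof. ∎

Take $\phi(t)=1/\max(t,\eta)$. For each $\eta>0$ we obtain
$$L_n(\theta)=F_0+\mathcal C_n(\theta)-\mathcal G_n(\theta)+o_p(1)\quad\text{uniformly on }\Omega_n\cap\{\sigma^2\ge\eta\}.\tag{A.4}$$

We next show that
$$\inf_{\Omega_n}L_n\le F_0+o_p(1).\tag{A.5}$$
Take $\theta=(1,1,s)$, so that $P\le\Sigma^{-1}\le I/s$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K_1$. For every $h\in\mathcal H$,
$$\mathbf r^T\Sigma^{-1}\mathbf r\le s^{-1}\sum_i\{r(z_i)-h(z_i)\}^2+\|h\|_{\mathcal H}^2.$$
The space $\mathcal H$ is dense in $L^2$ of every probability measure on $\mathbb R^p$ (Steinwart and Christmann, 2008, Theorem 4.63). Hence $\mathbf r^TP\mathbf r=o_p(n)$ and $Y^TPY\le n\bar v/s+o_p(n)$.

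If $(h_j)$ is an orthonormal basis of $\mathcal H$, then $\sum_jh_j(z)^2=1$. Separating the $k$ largest eigenvalues of $\mathbf K$ gives
$$\log|I+\mathbf K/s|\le k\log(1+n/s)+s^{-1}\sum_i\sum_{j>k}h_j(z_i)^2.$$
Letting $n\to\infty$ and then $k\to\infty$ shows that $\log|\tilde\Sigma|\le n\log s+o_p(n)$. This proves (A.5).

We now deal with small fitted variances. Let $0<\eta<1$. Under C2(a), take $\eta\le\sigma_0^2$ and put $\theta_\eta=\theta$ and $\omega(\eta)=0$. Under C2(b), put
$$\theta_\eta=(\tau,\rho,\sigma^2+\eta),\qquad\omega(\eta)=4\sqrt\eta+3E\log_+(6\sqrt\eta/v).$$
In both cases $\omega(\eta)\to0$ as $\eta\to0$. Let $J_\eta(\theta)=n^{-1}\{\log|\tilde\Sigma(\theta_\eta)|-\log|\tilde\Sigma(\theta)|\}$.

**Lemma 4.** *For fixed $\eta$,*
$$J_\eta(\hat\theta)\le\omega(\eta)+o_p(1),\qquad L_n(\hat\theta_\eta)\le L_n(\hat\theta)+\omega(\eta)+o_p(1).$$

*Proof.* Only case (b) needs proof. Put $B=P(\theta)-P(\theta_\eta)\ge0$ and $Q=Y^TBY/n$. Then $L_n(\theta)-L_n(\theta_\eta)=Q-J_\eta$.

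Fix $\theta$ and condition on the design. Normality gives $E\exp(-nQ/6)\le|I+\Lambda B/3|^{-1/2}$. So, except with probability $e^{-\sqrt n}$,
$$nQ\ge3\log|I+\Lambda B/3|-6\sqrt n.$$
Let $t=2\sqrt\eta$ and $\Lambda'=\operatorname{diag}\{\min(v_i/3,t)\}$. Then
$$|I+\Lambda B/3|\ge|I+\Lambda'B|=|\Lambda'|\,|\Lambda'^{-1}+B|\ge|\Lambda'/t|\,|I+tB|.$$
The nonzero eigenvalues of $tB$ are $t\eta/\{\lambda_j(\lambda_j+\eta)\}$. They are at least $\eta/\lambda_j$ when $\lambda_j\le\sqrt\eta$. For the other $j$ we have $\log(1+\eta/\lambda_j)\le\sqrt\eta$. Therefore
$$Q\ge3J_\eta-3\sqrt\eta-\frac3n\sum_i\log_+(6\sqrt\eta/v_i)-\frac6{\sqrt n}.$$
This holds whp at all points of the scaled net simultaneously.

Passing from $\theta$ to its net point changes $J_\eta$ by at most $4/n$. It replaces $Q$ by at most $e^{2/n}Q+C\|Y\|^2/(n^2\eta)$. Thus whp $Q\ge2J_\eta-\omega(\eta)$ for all $\theta\in\Omega_n$ with $\sigma^2\le1$. For $\sigma^2>1$ the same inequality follows from $J_\eta\le\eta$.

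At $\hat\theta$, near optimality gives $Q\le J_\eta+o_p(1)$, and the first claim follows. The second follows from $Q\ge0$. ∎

Combining (A.4), (A.5) and Lemma 4 gives
$$\mathcal C_n(\hat\theta_\eta)-\mathcal G_n(\hat\theta_\eta)\le\omega(\eta)+o_p(1).\tag{A.6}$$

### A.5. Small cost implies consistency

**Lemma 5.** *Suppose that $\mathcal C_n(\hat\theta_\eta)\le C\omega(\eta)+o_p(1)$ for every small $\eta$, with $C$ independent of $\eta$. Then the fit is consistent.*

*Proof. Step 1: the coefficients.* Choose $\eta_n\to0$ so slowly that $\mathcal C_n(\hat\theta_{\eta_n})$ and $J_{\eta_n}(\hat\theta)$ are $o_p(1)$. For every $\delta>0$, all but $o_p(n)$ of the eigenvalues of $\tilde\Sigma=\tilde\Sigma(\hat\theta)$ then lie within $\delta$ of $s$.

Since $|\log(t/s)|\le\delta+C_\delta\psi(t)$ and $J_{\eta_n}(\hat\theta)=o_p(1)$, we also have $n^{-1}\log|\tilde\Sigma|\to\log s$ in probability. By (A.5),
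$$\alpha^T\hat\Sigma\alpha=Y^T\hat PY\le n\bar v/s+o_p(n).\tag{A.7}$$

Let $\Pi=A\,\mathbf 1_{[s/2,3s/2]}(\tilde\Sigma)A^T$, $\alpha'=\Pi\alpha$ and $\alpha''=\alpha-\alpha'$. For large $n$,
$$\|\Pi\mathbf r\|^2\le2s\,\mathbf r^TP(\hat\theta_{\eta_n})\mathbf r=o_p(n).$$
With $\phi(t)=\min\{1,4(t-s)^2/s^2\}$,
$$\|(s\Pi\hat P-I)\boldsymbol\epsilon\|^2\le\boldsymbol\epsilon^T(I-AA^T)\boldsymbol\epsilon+\boldsymbol\epsilon^TA\phi(\tilde\Sigma)A^T\boldsymbol\epsilon.$$
The first term has conditional mean at most $q\max_iv_i=o_p(n)$. The second is $o_p(n)$ by Lemma 3 and (A.1). Hence $\|s\alpha'-\boldsymbol\epsilon\|^2=o_p(n)$.

Moreover, $\alpha'^T\hat\Sigma\alpha''=0$ and $\alpha'^T\hat\Sigma\alpha'=\alpha'^T(\Pi\mathbf r+\boldsymbol\epsilon)=n\bar v/s+o_p(n)$. Together with (A.7), this gives
$$\|s\alpha'-\boldsymbol\epsilon\|^2=o_p(n),\qquad\alpha''^T\hat\Sigma\alpha''=o_p(n).\tag{A.8}$$

*Step 2: the spectrum on a double sample.* Add $n$ independent copies of $(x,z)$, and list all $2n$ design points in random order. Given this list, the set $S$ of original indices is a uniformly random subset of size $n$. A superscript $+$ refers to the pooled list.

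Construct the scaled net from the pooled list. Since $\hat\sigma^2\le2s$ whp, some member $\Sigma'$ approximates $\Sigma^+=\hat\sigma^2I+\hat\tau\mathbf K^+_{\hat\rho}$ within factors $e^{\pm2/n}$. Fix $0<\delta<s/16$, put $W=\Sigma'-sI$, and let $W_S$ be its principal submatrix on $S$. Step 1 and interlacing give $N(W_S,\delta)=o_p(n)$.

For a fixed matrix $W$, exchanging one element of $S$ changes $N(W_S,\delta)$ by at most $2$. Let $\bar N(W)$ be the average of $N(W_S,\delta)$ over all subsets of size $n$. Azuma's inequality and a union bound show that whp
$$\bar N(W)\le N(W_S,\delta)+n^{2/3}$$
for all members of the net.

Now split the indices at random into four groups of size $\lfloor n/2\rfloor$, leaving at most two over. Each of the 16 resulting blocks of $W$ lies in a principal submatrix indexed by a uniformly random subset of size $n$. The count $N$ cannot increase on passing to a submatrix, and
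$$N(W_1+W_2,t_1+t_2)\le N(W_1,t_1)+N(W_2,t_2).$$
Averaging over the split therefore gives
$$N(W,16\delta)\le16\bar N(W)+4=o_p(n).\tag{A.9}$$

*Step 3: the errors lie near a small affine space.* Extend $\alpha,\alpha',\alpha''$ and $\boldsymbol\epsilon$ by zero outside $S$. Let $\mathbf e\in\mathbb R^{2n}$ equal zero on $S$ and $\hat m-m$ at the added points. Since $\hat\Sigma\alpha=Y-X\hat\beta$,
$$\Sigma^+\alpha-\boldsymbol\epsilon=\mathbf r^+-X^+(\hat\beta-\beta)+\mathbf e.$$
Let $\Pi'$ be the spectral projection of $\Sigma'$ onto $[s-16\delta,s+16\delta]$. The approximation of $\Sigma^+$, (A.7) and (A.8) give
$$\|\Pi'(\Sigma^+-\Sigma')\alpha\|\le Cn^{-1}(\alpha^T\Sigma'\alpha)^{1/2}=o_p(\sqrt n),$$
$$\|\Pi'\Sigma'\alpha''\|^2\le2s\,\alpha''^T\Sigma'\alpha''=o_p(n),$$
$$\|\Pi'(\Sigma'\alpha'-\boldsymbol\epsilon)\|\le16\delta\|\alpha'\|+o_p(\sqrt n).$$
Thus whp $\mathbf e$ is within $C\delta\sqrt n$ of the affine space
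$$\mathcal U=\operatorname{range}(I-\Pi')+\operatorname{range}(X^+)-\mathbf r^+,$$
where $C$ does not depend on $\delta$. This space is determined by the pooled list, $\delta$ and the net point. By (A.9), its dimension is $o_p(n)$.

*Step 4: counting.* Fix $0<\zeta<1$, and choose $\delta$ with $4C^2\delta^2/\zeta^2\le\zeta/4$. Suppose that $|e_i|>\zeta$ for at least $\zeta n$ indices. Let $u\in\mathcal U$ be nearest to $\mathbf e$, and put $T=\{i:|u_i|>\zeta/2\}$.

At most $\zeta n/4$ indices have $|u_i-e_i|\ge\zeta/2$. So $|T\cap S|\le\zeta n/4$ and $|T\setminus S|\ge3\zeta n/4$, which imply
$$|T\cap S|\le|T|/2-\zeta n/4.$$
For fixed $T$ this event has probability at most $e^{-\zeta^2n/8}$, by Hoeffding's (1963) inequality for sampling without replacement.

As $u$ ranges over an affine space of dimension at most $\kappa n$, the sets $\{i:u_i>\zeta/2\}$ form a class of Vapnik–Chervonenkis dimension at most $\kappa n$. So do the sets $\{i:u_i<-\zeta/2\}$. By Sauer's lemma, such a space produces at most $(2e/\kappa)^{2\kappa n}$ sets $T$. This is less than $e^{\zeta^2n/16}$ for small $\kappa$.

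Take a union bound over these sets and over the net points with $\dim\mathcal U\le\kappa n$. It shows that whp fewer than $\zeta n$ indices have $|e_i|>\zeta$. The average of $\min(|e_i|,1)$ over the added points is then at most $2\zeta$. Given the original data, this is an average of $n$ independent bounded variables with mean $d_n$. Hence $d_n\le3\zeta$ whp. ∎

### A.6. Proofs of Theorem 2, sufficiency in Theorem 1, and Corollary 1

*Theorem 2.* If $v$ is constant, then $\mathcal G_n=0$. Apply (A.6) and Lemma 5. ∎

*Sufficiency in Theorem 1.* We claim that, for possibly random $\theta\in\Omega_n$,
$$\sigma^2\ge\eta,\quad\log|\tilde\Sigma|\le Cn\ \text{whp},\quad n\rho^{p/2}\to\infty\quad\Longrightarrow\quad\mathcal G_n(\theta)=o_p(1).\tag{A.10}$$
Fix $\delta>0$ and $H,T>1$. By interlacing, whp
$$\{N(\tau\mathbf K,T\delta)-q\}\log(1+T\delta/\eta)\le\log|\tilde\Sigma|-(n-q)\log\eta\le C'n.$$
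Let $n_H$ be the number of $z_i$ outside $[-H,H]^p$. Applying Lemma 2 to the other points, and interlacing again, gives
$$\frac{N(\tau\mathbf K,\delta)}n\le\frac{n_H}n+\frac{C(p,H,T)(1+\rho^{-p/2})+3pq}n+\frac{3pC'}{\log(1+T\delta/\eta)}.$$
Let $n\to\infty$ and then $H,T\to\infty$. We obtain $N(\tau\mathbf K,\delta)=o_p(n)$ for every $\delta$. Thus $P-\sigma^{-2}I$ is negligible, and (A.2) proves (A.10).

At $\hat\theta_\eta$ we have $n^{-1}\log|\tilde\Sigma|\le L_n(\hat\theta_\eta)\le F_0+\omega(\eta)+o_p(1)$. If $n\rho_n^{p/2}\to\infty$, then (A.10) gives $\mathcal G_n(\hat\theta_\eta)=o_p(1)$. Apply (A.6) and Lemma 5. ∎

*Corollary 1.* Let $x'$ be a conditionally independent copy of $x$ given $z$, and put $\chi(b)=E\min\{|(x-x')^Tb|,1\}$. The triangle inequality gives $\chi(\hat\beta-\beta)\le2d_n$. The function $\chi$ is continuous, positive for $b\ne0$, and nondecreasing along rays. Hence $\hat\beta\to\beta$ in probability. The claim for $\hat r$ follows by subtraction. ∎

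### A.7. The spectrum at the scale of neighboring points

From now on $z$ has a bounded density $f$, and $c=n\rho^{p/2}$.

**Lemma 6.** *Let $u\ge0$ be an integrable function of $(x,z,y)$, let $w$ be a square integrable one, and let $\phi\in C[0,\infty]$. In probability, uniformly over bounded sets of $c$,*
$$n^{-1}\operatorname{tr}\{\phi(\mathbf K)\operatorname{diag}(u_i)\}\to E\Big\{u\int\phi\,d\nu_{cf(z)}\Big\},$$
$$n^{-1}\mathbf w^T\phi(\mathbf K)\mathbf w\to E\Big[\operatorname{Var}(w\mid z)\int\phi\,d\nu_{cf(z)}+\{E(w\mid z)\}^2\int\phi\,d\nu^*_{cf(z)}\Big].$$
*For bounded $u$ and $w$, the same holds for polynomials $\phi$.*

*Proof.* For bounded $\phi$, truncation reduces the claim to bounded $u$ and $w$. We first treat $\phi(t)=t^k$. Expand $\mathbf w^T\mathbf K^k\mathbf w$ as a sum over $(i_0,\dots,i_k)$. Group the terms by the partition $\pi$ of $\{0,\dots,k\}$ that records equal indices.

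If $\pi$ has $b$ blocks, the kernel factors form a connected graph on $b$ vertices. Put the vertex containing $0$ at $z$ and the others at $z+\sqrt\rho\,\xi_j$. Let $I_\pi$ be the integral of the product of the kernel factors over the $\xi_j$. Keeping only a spanning tree shows that $I_\pi\le C^k$.

By continuity of translation in $L^1$ and dominated convergence, the mean of this group, divided by $n$, tends to
$$I_\pi E\big[\{cf(z)\}^{b-1}w^2\big]\qquad\text{or}\qquad I_\pi E\big[\{cf(z)\}^{b-1}\{E(w\mid z)\}^2\big].$$
The first form applies when $0$ and $k$ share a block, and the second when they do not.

Terms with disjoint index sets are independent. Two terms with a common index form a connected graph, so the spanning tree bound shows that such pairs contribute $O(n)$ to the variance. The normalized sum thus has variance $O(1/n)$. The trace is treated in the same way, using only partitions in which $0$ and $k$ share a block.

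The same grouping shows that the $k$th moment prescribed for $\nu^*_\mu$ is $\sum_\pi I_\pi\mu^{b-1}$. For $\nu_\mu$ the sum is restricted to partitions joining $0$ and $k$. These sums are at most $(Ck)^{k+1}$, so Carleman's condition holds.

The uniform design on $[0,1]^p$, with $u=w=1$ and $c=\mu$, exhibits them as limits of moments of probability measures on $[0,\infty)$. Hence $\nu_\mu$ and $\nu_\mu^*$ exist, are unique, and depend weakly continuously on $\mu$. At $\mu=0$ both are the point mass at $1$. The limits computed above are the moments of the mixtures in the statement, which also satisfy Carleman's condition.

The calculation applies equally to two different weights at the ends of the path. For nonnegative weights the sums increase with $c$, and their limits are continuous in $c$. So the convergence is uniform on bounded sets, and signed weights follow by linearity. Along almost surely convergent subsequences, the method of moments now gives weak convergence for every convergent sequence $c_n$. This proves the claim for $\phi\in C[0,\infty]$. ∎

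**Lemma 7.** *Let $\rho_n=0$, and fix $\eta>0$ and $\kappa\ge1$.*

*(i) For fixed $\vartheta$ and $\theta=(\tau,(c/n)^{2/p},\sigma^2)$, we have $\mathcal C_n(\theta)\to\mathcal C(\vartheta)$ and $\mathcal G_n(\theta)\to\mathcal G(\vartheta)$ in probability.*

*(ii) Uniformly on $\Omega_n\cap\{\sigma^2\ge\eta\}$,*
$$\mathcal C_n-\kappa\mathcal G_n\ge\min\{0,\inf_\vartheta(\mathcal C-\kappa\mathcal G)\}-o_p(1).$$

*(iii) For every $\delta>0$ there is $M$ such that, whp, every $\theta\in\Omega_n$ with $\sigma^2\ge\eta$ and $\mathcal C_n-\kappa\mathcal G_n\le-\delta$ has $\tau,c\in[1/M,M]$ and $\sigma^2\le M$.*

*Proof.* We use countably many limits in probability: Lemma 6 for a dense set of $\phi$, and laws of large numbers. By a diagonal argument, it suffices to work along deterministic sequences of designs for which they all hold.

Suppose first that $(\tau,c,\sigma^2)$ converges to $\vartheta\in(0,\infty)^3$. The matrix $P-\Sigma^{-1}$ has bounded norm and rank at most $q$. So Lemma 6 and (A.1) give $\mathcal G_n\to\mathcal G(\vartheta)$.

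By interlacing, the eigenvalues of $\tilde\Sigma$ and $\Sigma$ have the same limiting distribution. Since $\operatorname{tr}\mathbf K=n$ and $\psi$ grows logarithmically, $n^{-1}\sum_j\psi(\lambda_j)$ tends to the first term of $\mathcal C(\vartheta)$.

Finally, $\mathbf r^TP\mathbf r=\min_b\mathbf w_b^T\Sigma^{-1}\mathbf w_b$. After division by $n$, the coefficients of this quadratic in $b$ converge by Lemma 6. The limit is strictly convex, because $a,a^*>0$ and $E(xx^T)$ is positive definite. So the minimum converges too, and $\mathcal C_n\to\mathcal C(\vartheta)$. In particular, (i) holds.

Now take any sequence with $\sigma^2\ge\eta$ and $\mathcal C_n-\kappa\mathcal G_n\le-\delta$. Then $\mathcal G_n\ge\delta/\kappa$. Since $|\mathcal G_n|\le C/\eta$, the cost is bounded. Hence $\log|\tilde\Sigma|\le Cn$ and $\sigma^2$ is bounded. Pass to a subsequence along which $\tau$, $c$ and $\sigma^2$ converge in $[0,\infty]$.

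- The case $c\to\infty$ is excluded by (A.10).
- The eigenvalues of $\mathbf K$ therefore have a limiting distribution with mean one. The bound on $\log|\tilde\Sigma|$ then excludes $\tau\to\infty$.
- If $\tau\to0$ or $c\to0$, the limiting distribution of the eigenvalues of $\Sigma$ is a point mass. This is excluded by (A.2).

Every limit point thus lies in $(0,\infty)^3$, where the first part of the proof applies. A sequence violating (ii), or violating (iii) with $M\to\infty$, would contradict this. ∎

### A.8. Proofs of Theorems 3 and 4

*Part (3.1).* Choose $\kappa>1$ with $\kappa\mathcal R\le1$. Then $\mathcal C-\kappa\mathcal G\ge0$, and Lemma 7(ii) gives $\mathcal G_n\le\mathcal C_n/\kappa+o_p(1)$ at $\hat\theta_\eta$. By (A.6),
$$(1-1/\kappa)\,\mathcal C_n(\hat\theta_\eta)\le\omega(\eta)+o_p(1).$$
Lemma 5 completes the proof. ∎

*Theorem 4.* By (A.4), (A.5) and Lemma 7(i), for every $\vartheta$,
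$$\inf L_n\le F_0-\max\{0,\mathcal G(\vartheta)-\mathcal C(\vartheta)\}+o_p(1).$$
Lemma 4 gives $L_n(\hat\theta)\ge\log\eta-\omega(\eta)-o_p(1)$, so $\Delta<\infty$. Lemma 4, (A.4) and Lemma 7(ii) give
$$L_n(\hat\theta)\ge F_0-\Delta-\omega(\eta)-o_p(1).$$
Letting $\eta\to0$ proves that $\inf L_n\to F_0-\Delta$.

If $r=0$, then $\|A^TY\|^2/n\to\bar v$. The infimum of $L_n$ over $\tau=0$ therefore tends to $F_0$. ∎

*Part (3.2).* By Theorem 4, for some $\delta_0>0$,
$$L_n(\hat\theta)\le F_0-\delta_0\quad\text{whp}.\tag{A.11}$$
We derive the conclusion from (A.11). The argument is valid for any $\rho_n$ and along any subsequence, and all its statements hold whp.

*Step 1: bounds on the estimators.* Fix $\eta$ with $\omega(\eta)<\delta_0/2$. Lemma 4, (A.4) and Lemma 7(iii) give $\hat\tau,\hat c\in[1/M,M]$ and $\hat\sigma^2\le M$. Lemma 4 also bounds $n^{-1}\log|\tilde\Sigma(\hat\theta)|$ from below. Hence
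$$(Y-X\hat\beta)^T\hat\Sigma^{-1}(Y-X\hat\beta)=Y^T\hat PY\le Cn.$$
We have $\hat\Sigma\le M(I+\mathbf K)$. By Lemma 6, $n^{-1}X^T(I+\mathbf K)^{-1}X$ is uniformly positive definite for $c\le M$. Since $\|\mathbf r+\boldsymbol\epsilon\|^2\le Cn$, it follows that $\|\hat\beta-\beta\|\le C$.

The squared norm of $\hat r$ in the reproducing kernel Hilbert space of $K_{\hat\rho}$ is $\hat\tau^2\alpha^T\mathbf K\alpha\le\hat\tau Y^T\hat PY\le Cn$.

*Step 2: errors at the design points.* Put $B=\hat\sigma^2\hat P$. The values of $\hat m-m$ at the design points form the vector $\mathbf e=(I-B)\boldsymbol\epsilon-B\mathbf r$, so $\|\mathbf e\|^2\le Cn$. Since $\hat\tau/\hat\sigma^2\ge M^{-2}$,
$$I-B\ge\mathbf K(\mathbf K+M^2I)^{-1}.$$
Also $\bar v>0$, since otherwise $\mathcal G_n=0$, which contradicts (A.11). Lemmas 3 and 6 now give, for some $\delta_1>0$,
$$\boldsymbol\epsilon^T\mathbf e=\operatorname{tr}\{(I-B)\Lambda\}+o_p(n)\ge\delta_1n.$$
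For $\mathcal I=\{i:|e_i|>\zeta\}$,
$$\boldsymbol\epsilon^T\mathbf e\le\zeta\sum_i|\epsilon_i|+\|\mathbf e\|\Big(\sum_{i\in\mathcal I}\epsilon_i^2\Big)^{1/2}.$$
As $E\epsilon^2<\infty$, this forces $|\mathcal I|\ge\zeta n$ for a sufficiently small constant $\zeta\in(0,1)$.

*Step 3: errors at a new point.* Put $h(u)=\hat r(n^{-1/p}u)$. It has squared norm at most $Cn$ for a Gaussian kernel whose scale $\hat c^{2/p}$ lies in a fixed compact subset of $(0,\infty)$. By (A.3), that norm dominates the Sobolev norm of order $p+1$. The Sobolev inequality on the unit lattice cubes $Q$ gives
$$\sum_Q\sup_Q\|\nabla h\|^2\le Cn.$$

Let $n_Q$ count the points $n^{1/p}z_i$ in $Q$. Lemma 6 gives $\sum_Qn_Q^2\le e^p\mathbf 1^T\mathbf K_{n^{-2/p}}\mathbf 1\le Cn$. By the Cauchy–Schwarz inequality,
$$\text{any }tn\text{ cubes contain at most }C\sqrt t\,n\text{ points}.\tag{A.12}$$

Partition the values of $(x,z)$ into cells, according to the lattice cube of side $\delta$ that contains $(n^{1/p}z,x,r(z))$. Here $1/\delta$ is an integer. Discard the following three groups of observations, each of size at most $\zeta n/4$.

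1. Discard those with $(x,z,r(z))$ outside a large fixed box.
2. Discard those in cubes $Q$ with $\sup_Q\|\nabla h\|>L$. By (A.12), a large constant $L$ suffices. Now fix $\delta$ so small that $\hat m-m$ varies by at most $\zeta/2$ on each cell over the remaining cubes.
3. Discard those in cells of probability below $\kappa/n$. At most $C_\delta n$ cells meet the box, so such cells have total probability at most $C_\delta\kappa$. A small constant $\kappa$ suffices.

At least $\zeta n/4$ indices of $\mathcal I$ remain. By (A.12), they occupy at least $\delta_2n$ cells, for some $\delta_2>0$. Each of these cells has probability at least $\kappa/n$, and $|\hat m-m|>\zeta/2$ throughout it. Hence $d_n\ge\delta_2\kappa\zeta/2$. ∎

### A.9. Proofs of Corollary 2 and necessity in Theorem 1

*Part (i).* The function $a(z)$ depends on $z$ only through $f(z)$. So $\mathcal G(\vartheta)=0$ for every $\vartheta$.

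*Part (ii).* Here $s=\bar v$, and the second term of $\mathcal C$ vanishes. Fix any $c>0$, and take $\tau=t\bar v$ and $\sigma^2=(1-t)\bar v$ with $t\downarrow0$. The measures $\nu_{cf(z)}$ have mean one, variance $c(\pi/2)^{p/2}f(z)$ and uniformly bounded third moments. Taylor expansion gives
$$\mathcal C=\tfrac12t^2c(\pi/2)^{p/2}Ef(z)+O(t^3),$$
$$\mathcal G=t^2c(\pi/2)^{p/2}\big[Ef(z)-E\{vf(z)\}/\bar v\big]+O(t^3).\tag{A.13}$$
Taking the ratio proves (ii).

*Part (iii).* Here $v=\exp(2z^{(1)})$ and $\bar v=e^2$. Since $f^2$ is proportional to the $N(0,I_p/2)$ density,
$$\frac{E\{vf(z)\}}{\bar v\,Ef(z)}=e^{-1}<\frac12.$$
When $\delta=0$, (A.13) provides a point $\vartheta$ with $\mathcal G>\mathcal C$. Changing $\delta$ leaves $\mathcal G(\vartheta)$ unchanged and raises $\mathcal C(\vartheta)$ by at most $\delta^2/\sigma_0^2$. So $\mathcal R>1$ for small $\delta$.

By Step 1 of the proof of (3.2), $(\hat\tau,\hat c,\hat\sigma^2)$ stays whp in a compact subset of $(0,\infty)^3$. On this set, Lemma 6 and polarization give, uniformly,
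$$n^{-1}X^T\Sigma^{-1}(\mathbf r+\boldsymbol\epsilon)\to3\delta\,E\{\cos^2(z^{(1)})\,a^*(z)\}.$$
The limit is bounded away from zero. Also $X^T\hat\Sigma^{-1}X\le\|X\|^2/\sigma_0^2\le Cn$ whp. Hence $|\hat\beta-\beta|$ is bounded away from zero whp. ∎

*Necessity in Theorem 1.* Suppose that $n\rho_n^{p/2}\le c$ along a subsequence, for some finite $c>0$. Let $x$, $z$ and $u'$ be independent and standard normal, of dimensions $q$, $p$ and $1$. Put $r=0$ and $\epsilon=be^{z^{(1)}}u'$, where $b^2e^2>\sigma_0^2$. This distribution satisfies C1 and is allowed in both cases of C2.

As in part (iii), (A.13) gives a point $\vartheta$ with this value of $c$ and with $\mathcal G(\vartheta)>\mathcal C(\vartheta)$. The corresponding $\theta$ belongs to $\Omega_n$ along the subsequence. By (A.4) and Lemma 7(i), (A.11) holds there. The proof of (3.2) then shows that, along the subsequence, $d_n$ stays above a positive constant whp. The fit is therefore not consistent. ∎
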